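\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title[The consistency threshold of QAIC]{The consistency threshold of the quasi-Akaike information criterion in structural equation modeling for high-dimensional diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the choice of the numbers of latent factors in structural equation modeling for a $p$-dimensional diffusion process observed at $n$ times, where $p\to\infty$ and $p/n\to0$. The quasi-Akaike information criterion obeys a zero--one law. It selects the true model with probability tending to one if $p$ exceeds a constant multiple of $n^{3/7}(\log n)^{4/7}$, and with probability tending to zero if $p$ is below another constant multiple. In the second case the selected model also predicts worse than the true one by a constant factor. The failure comes from the free path between two superfluous factors, which lifts the likelihood ratio above Akaike's penalty by an amount of exact order $p^{1/3}(\log p)^{2/3}$. A correction of vanishing relative size gives consistency on both sides of the threshold. The results concern global maxima of the quasi-likelihood, allow Heywood cases, and require no identifiability condition on the competing models.
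\end{abstract}
\maketitle

\section{Introduction}
This paper is about choosing the numbers of latent factors in structural equation modeling (SEM) for diffusion processes when many variables are observed. We begin with the true model. The observable process $\X_t\in\mathbb R^p$ consists of $d\ge2$ blocks
\begin{align}
 \X_{a,t}=\Lambda_{a,0}f_{a,t}+\varepsilon_{a,t},\qquad a=1,\dots,d.
\end{align}
Here $\Lambda_{a,0}\in\mathbb R^{p_a\times k_a^0}$ is a loading matrix, $f_{a,t}$ is a vector of $k^0_a\ge0$ common factors, and $\varepsilon_{a,t}$ is a vector of unique factors. The vector $y_t=(f_t^\top,\varepsilon_t^\top)^\top$ of all latent variables solves
\begin{align}
 \mathrm dy_t=b(y_t)\,\mathrm dt+\mathbf S\,\mathrm dW_t,\qquad \mathbf S\mathbf S^\top=\Diag(\Phi_0,\Psi_0),
\end{align}
where $y_0$ is deterministic, $W$ is a standard Wiener process, the drift $b$ is unknown, and $\Psi_0$ is diagonal. With $\Lambda_0=\Diag(\Lambda_{1,0},\dots,\Lambda_{d,0})$, the volatility matrix of $\X$ is $\Sigma_0=\Lambda_0\Phi_0\Lambda_0^\top+\Psi_0$. The data are $\X_n=(\X_{ih_n})_{0\le i\le n}$, where $h_n=T/n$ and $T$ is fixed.

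The competing models are indexed by $k=(k_1,\dots,k_d)$:
\begin{align}
 \mathcal M_k=\bigl\{\Lambda\Phi\Lambda^\top+\Psi:\ \Lambda=\Diag(\Lambda_1,\dots,\Lambda_d),\ \Lambda_a\in\mathbb R^{p_a\times k_a},\ \Phi\succeq0,\ \Psi\succ0\text{ diagonal}\bigr\}.
\end{align}
For $d=2$, write $f_1=\xi$ and $f_2=\eta$, where $\eta=\mathbf B\eta+\mathbf\Gamma\xi+\zeta$. Then $\mathcal M_k$ is the SEM of Kusano and Uchida \cite{KU}, with free loadings and paths and with diagonal unique volatilities.

Akaike \cite{Ak} proposed AIC for choosing the number of factors, and it has become a standard tool in SEM; see Huang \cite{Hu}. Kusano and Uchida \cite{KU} introduced its quasi-likelihood version, QAIC, for diffusion processes of fixed dimension. They proved that it is asymptotically unbiased for correctly specified identifiable models and that it discards misspecified models. They attribute the overfitting in their simulations to its predictive aim. Their theory does not cover a model with too many factors, because such a model is not identifiable. Already in ordinary factor analysis the likelihood ratio is then not asymptotically chi-squared \cite{HBY,Dr}. Nguyen and Hirose \cite{NH} recently proved that BIC is nevertheless consistent there in fixed dimension.

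In high dimension, the closest results concern principal component analysis, where the unique variances are equal and the maximized likelihood is an explicit function of the sample eigenvalues. Nadler \cite{Na} approximated the overestimation probability of AIC by a Tracy--Widom probability. Bai, Choi and Fujikoshi \cite{BCF} proved that AIC is consistent, under a gap condition, when $p/n$ has a positive limit; see also \cite{DMW}. For unequal unique variances, Bai and Li \cite{BL} studied maximum likelihood with the number of factors known. The consistent selection rules of \cite{BN,AX} use principal components and heavier penalties. None of these works says when Akaike's criterion works in SEM, where the maximized likelihood has no spectral formula.

We answer this question for $p\to\infty$ and $p/n\to0$, up to the constant in the threshold. To first order, superfluous factors gain exactly what Akaike's penalty charges. The selection is therefore decided by two smaller terms. The first is negative and of order $p^{3/2}n^{-1/2}$. The second is positive and of order $p^{1/3}(\log p)^{2/3}$, which exceeds the Tracy--Widom scale $p^{1/3}$. It arises from optimizing the path between two superfluous factors. The two terms balance at $p\asymp n^{3/7}(\log n)^{4/7}$. To our knowledge this is new also for $b=0$, that is, for AIC in classical Gaussian SEM.

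Section 2 fixes the notation and assumptions. Section 3 states the results and Section 4 gives an example. Section 5 contains the proofs, with two reductions deferred to the Appendix.

\section{Notation and assumptions}
We write $\ip AB=\tr(AB^\top)$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\sigma_j(A)$ is the $j$-th largest singular value. The vector of diagonal entries is $\diag A$, and $\|A\|_*=\|A\|+|\diag A|$. The standard basis is $(e_i)$, and $J_a$ is the coordinate projection of $\mathbb R^p$ onto block $a$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

The list of competing models is a finite set $\mathcal K$ containing $k^0=(k_1^0,\dots,k^0_d)$. Inequalities between indices are componentwise, and $k_+=\sum_ak_a$. We call $k$ a \emph{pair extension} if it is obtained from $k^0$ by adding one factor to each of two blocks. For a constant $C_0$, we assume the following.
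\begin{enumerate}
\item[\bf[A]] The drift $b$ is $C_0$-Lipschitz and $|b(y_0)|^2\le C_0p$. The eigenvalues of $\Phi_0$ and $\Psi_0$ lie in $[C_0^{-1},C_0]$.
\item[\bf[B]] Each $p_a\ge p/C_0$. The entries of $\Lambda_0$ are bounded by $C_0$, and $\Lambda_0^\top\Lambda_0\succeq (p/C_0)I$.
\item[\bf[C]] $p\to\infty$ and $p/n\to0$, while $C_0$, $T$, $d$, $k^0$ and $\mathcal K$ are fixed.
\end{enumerate}
Positive constants $c$ and $C$ depend only on the quantities fixed in [C] and may change from line to line. ``W.h.p.'' means with probability tending to one.
\begin{remark}
[B] is the usual condition of pervasive factors; see \cite{BL}. [A] allows the drift to couple all latent variables. There is no upper bound on $n$ in terms of $p$.
\end{remark}

\section{QAIC of SEM for high-dimensional diffusion processes}
Let $\mathbb Q=T^{-1}\sum_{i=1}^n\Delta_i\X\,\Delta_i\X^\top$, where $\Delta_i\X=\X_{ih_n}-\X_{(i-1)h_n}$. The quasi-likelihood of \cite{KU} is given by
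\begin{align*}
 -2\log\mathrm L_n(\X_n,\Sigma)=np\log(2\pi h_n)+n\log\det\Sigma+n\tr(\Sigma^{-1}\mathbb Q).
\end{align*}
The model $\mathcal M_k$ has $q_k=p+\sum_ak_a(p_a-k_a)+k_+(k_++1)/2$ free parameters. Let $\hat k_n$ minimize
\begin{align*}
 \mathrm{QAIC}(k)=-2\sup_{\Sigma\in\mathcal M_k}\log\mathrm L_n(\X_n,\Sigma)+2q_k
\end{align*}
over $\mathcal K$. Define
\begin{gather*}
 D_k=2\sup_{\mathcal M_k}\log\mathrm L_n-2\sup_{\mathcal M_{k^0}}\log\mathrm L_n,\qquad N_k=\sum_a(k_a-k_a^0)p_a,\\
 \tau=p^{1/3}(\log p)^{2/3},\qquad \omega=p^{3/2}n^{-1/2}.
\end{gather*}
Since $q_k-q_{k^0}=N_k+O(1)$,
\begin{align}\label{diff}
 \mathrm{QAIC}(k)-\mathrm{QAIC}(k^0)=2N_k-D_k+O(1).
\end{align}

\begin{theorem}\label{T1}
Assume [A]--[C] and let $k\in\mathcal K$.
\begin{enumerate}
\item[(i)] If $k\ge k^0$ and $k\ne k^0$, then $D_k=2N_k+o_p(p)$, and w.h.p.\ $D_k\le2N_k+C\tau-c\omega$.
\item[(ii)] If $k$ is a pair extension, then w.h.p.\ $D_k\ge2N_k+c\tau-C\omega$.
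\item[(iii)] If $k\not\ge k^0$, then $D_k/p\to-\infty$ in probability.
\end{enumerate}
\end{theorem}

The main result follows from these bounds.

\begin{theorem}\label{T2}
Under [A]--[C], there are constants $0<c_*<C_*$ with the following properties.
\begin{enumerate}
\item[(i)] If $n\le c_*p^{7/3}(\log p)^{-4/3}$, then $\PP(\hat k_n=k^0)\to1$.
\item[(ii)] If $n\ge C_*p^{7/3}(\log p)^{-4/3}$ and $\mathcal K$ contains a pair extension, then $\PP(\hat k_n=k^0)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
A pair extension has a one-parameter family of spurious solutions, indexed by the correlation of the two added factors. All of them gain $2N_k$ to first order. Their fluctuations have size $p^{1/3}$ and are nearly uncorrelated at polynomially many values of the parameter. The likelihood picks the best of these values, which produces the factor $(\log p)^{2/3}$. The same power occurs in the law of fractional logarithm for GUE minors \cite{PZ}.
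\end{remark}

The overfitting in Theorem \ref{T2}\,(ii) cannot be justified by prediction. Let $\hat\Sigma_k$ be any point of $\mathcal M_k$ at which $\log \mathrm L_n$ is within $1$ of its supremum, and let $\mathbb Z_n$ be an independent copy of $\X_n$. Up to a term that does not depend on $k$, the loss that QAIC is designed to minimize is
\begin{align*}
 \mathrm{KL}(k)=\E_{\mathbb Z_n}\bigl[\log\mathrm L_n(\mathbb Z_n,\Sigma_0)-\log\mathrm L_n(\mathbb Z_n,\hat\Sigma_k)\bigr].
\end{align*}

\begin{theorem}\label{T3}
Under [A]--[C], $\mathrm{KL}(k)=q_{k^0}/2+N_k+o_p(p)$ for every $k\in\mathcal K$ with $k\ge k^0$. In the situation of Theorem \ref{T2}\,(ii), w.h.p.\ $\mathrm{KL}(\hat k_n)\ge(1+c)\,\mathrm{KL}(k^0)$.
\end{theorem}

\begin{theorem}\label{T4}
Assume [A]--[C]. Let $\lambda_n/\tau\to\infty$ and $\lambda_n=O(p)$; for example, $\lambda_n=\sqrt p$. Then the minimizer of $\mathrm{QAIC}(k)+\lambda_nk_+$ over $\mathcal K$ equals $k^0$ w.h.p.
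\end{theorem}

\begin{remark}
One may add to the list finitely many submodels of the $\mathcal M_k$, $k\in\mathcal K$, defined by restrictions on the paths between factors. Such restrictions cannot increase the likelihood, and they change $q_k$ by $O(1)$. So Theorems \ref{T2} and \ref{T4} remain true for the selected numbers of factors. We do not determine the best constants $c_*$ and $C_*$, or the behavior between them.
\end{remark}

\section{Example}
\subsection{True model}
The simulation model of \cite{KU} has two exogenous factors $\xi$, one endogenous factor $\eta=3\xi^{(1)}+2\xi^{(2)}+\zeta$, and Ornstein--Uhlenbeck latent processes. Its two blocks contain six and two indicators. Replace each indicator by $g$ indicators with the same loadings and independent copies of its unique factor. Then $p=8g$, $k^0=(2,1)$, and [A] and [B] hold uniformly in $g$.
\subsection{Competing models and results}
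Let $\mathcal K=\{1,2,3\}\times\{1,2\}$ and $n=\lfloor p^\alpha\rfloor$. As $g\to\infty$, the probability that QAIC selects $(2,1)$ tends to one for $1<\alpha<7/3$ and to zero for $\alpha\ge7/3$. Thus sampling the same process more often turns a consistent criterion into one that is almost never right. The criterion of Theorem \ref{T4} is consistent for every $\alpha>1$. These are asymptotic statements, and we report no simulations.

\section{Proofs}
After rescaling time and the coordinates, we may take $T=1$ and $\Psi_0=I$. The letter $T$ is then free for other use. Put $U=\Lambda_0(\Lambda_0^\top\Lambda_0)^{-1/2}$ and $P=I-UU^\top$. The matrix $U$ is block diagonal, its rows have norm $O(p^{-1/2})$, and
\begin{align*}
 \Sigma_0^{1/2}=P+U\Theta U^\top,\qquad L_0:=I-\Sigma_0^{-1}=U(I-\Theta^{-2})U^\top,
\end{align*}
where $\Theta$ is symmetric with eigenvalues of order $\sqrt p$.

Let $\cL_k=\{L\succeq0:\rank J_aL\le k_a\text{ for all }a\}$, which is the set of all $\Lambda\Phi\Lambda^\top$. The identity $\Psi^{-1}-\Sigma^{-1}=\Psi^{-1}(\Sigma-\Psi)\Sigma^{-1}$ shows that $\Sigma\mapsto\sqrt n(I-\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2})$ maps $\mathcal M_k$ onto
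\begin{align*}
 \mathcal P_k=\bigl\{K=\sqrt n\,\Sigma_0^{1/2}(E+L-L_0)\Sigma_0^{1/2}:\ E\text{ diagonal},\ L\in\cL_k,\ K\prec\sqrt nI\bigr\}.
\end{align*}
With $S=\Sigma_0^{-1/2}\mathbb Q\Sigma_0^{-1/2}$, twice the log quasi-likelihood ratio of $\Sigma$ to $\Sigma_0$ is
\begin{align*}
 \ell(K)=\sqrt n\ip KS+n\log\det(I-K/\sqrt n).
\end{align*}
Thus $D_k=\ell_k-\ell_{k^0}$, where $\ell_k=\sup_{\mathcal P_k}\ell$. For $k\ge k^0$ we write $r=k-k^0$ and $N=N_k$.

The true model will be approximated by the linear space $\cT=\cT_1\oplus\cT_2$, of dimension $q_{k^0}$, where
\begin{align*}
 \cT_1&=\{PEP:E\text{ diagonal}\},\\
 \cT_2&=\{F\Theta U^\top+U\Theta F^\top+UAU^\top:\ F=PF\text{ block diagonal},\ A=A^\top\}.
\end{align*}
Let $\Pi=\Pi_1+\Pi_2$ be the orthogonal projection onto $\cT$. The Gram matrix of the $Pe_ie_i^\top P$ is the entrywise square $P\circ P$. By the bound on the rows of $U$,
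\begin{align}\label{gram}
 \|P\circ P-I\|\le C/p,\qquad \Pi_1A=P\Diag(x)P\quad\text{with}\quad x=(P\circ P)^{-1}\diag(PAP).
\end{align}
We also use the following fact. Suppose $A=E+L$, with $E$ diagonal and $\rank L\le s$. By the Eckart--Young theorem, $E$ has norm at most $|A|$ once its $s$ largest entries in modulus are deleted. Hence
\begin{align}\label{dual}
 |\ip XA|\le C\|X\|_*|A|\quad\text{if $A$ is diagonal plus bounded rank.}
\end{align}

\subsection{Reduction to a Gaussian problem}
\begin{lemma}\label{couple}
There is a $p\times p$ GOE matrix $G$ such that, with
\begin{align*}
 R_n=n(S-I)-\sqrt n\,G,\qquad\varphi(M)=\ip GM-\tfrac12|M|^2,
\end{align*}
the following hold.
\begin{enumerate}
\item[(a)] $\|R_n\|_*=O_p(p)$, $R_n\succeq-CpI$ w.h.p., and $|\E[n(S-I)]|\le Cp$.
\item[(b)] If $M\in\cL_r$ is random and $\varphi(M)\ge2N-o_p(p)$, then $\ip{R_n}M\le\frac14\tr M^3+o_p(p^{3/2})$.
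\end{enumerate}
\end{lemma}

Expanding the logarithm gives, for $|K|\le C\sqrt p$,
\begin{align}\label{expand}
 \ell(K)=\varphi(K)+n^{-1/2}\Xi(K)+O(p^2/n),\qquad \Xi(K)=\ip{R_n}K-\tfrac13\tr K^3 .
\end{align}
Note that $p^2/n=o(\omega)$. Call a symmetric matrix \emph{negligible} if it has bounded rank and norm $O(p^{-1/2}+\sqrt{p/n})$. In the range of \eqref{expand}, the gradient of $\ell$ has operator norm $O_p(\sqrt p)$. Adding a negligible matrix therefore changes $\ell$ by $O_p(1)+o_p(\omega)$.

Put $s_0=2\max_{\mathcal K}k_+$ and $\rho=2s_0$. For a block diagonal orthogonal projection $Q$, let
\begin{align*}
 \mathcal S_r(Q)=\{M=M^\top:\ \rank M\le\rho,\ QMQ\succeq0,\ \rank J_aQM\le r_a\text{ for all }a\}.
\end{align*}
This set contains $\cL_r$ and grows when $Q$ decreases. For a set $\mathcal I$ of coordinates, let $Q_{\mathcal I}$ project onto the orthogonal complement of the columns of $U$ and the $e_i$, $i\in\mathcal I$. For a large constant $C_1$, let $\mathcal N_r$ be the compact set of matrices $M$ with $|M|\le C_1\sqrt p$ such that, for some set $\mathcal I_0$ of at most $s_0$ coordinates,
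\begin{align*}
 M\in\mathcal S_r(Q_{\mathcal I_0}),\qquad\Pi_2M=0,\qquad(PMP)_{ii}=0\quad(i\in\mathcal I_0).
\end{align*}
The set $\mathcal I_0$ accounts for Heywood cases.

\begin{lemma}\label{geom}
\begin{enumerate}
\item[(a)] If $T\in\cT$ and $|T|\le C\sqrt p$, there is a negligible $\Delta$ such that $T+M+\Delta\in\mathcal P_{k^0+r}$ whenever $M=PMP\in\cL_r$ and $|M|\le C\sqrt p$.
\item[(b)] Let $k\ge k^0$. W.h.p., every $K\in\mathcal P_k$ with $\ell(K)\ge-p$ equals $T+M+\Delta$, where $T\in\cT$, $|T|\le C\sqrt p$, $M\in\mathcal N_r$ and $\Delta$ is negligible.
\item[(c)] If $k\not\ge k^0$, then $\ell_k/p\to-\infty$ in probability.
\end{enumerate}
\end{lemma}

Lemmas \ref{couple} and \ref{geom} are proved in the Appendix. Put $G_0=\Pi G$ and $G^\perp=G-G_0$. These matrices are independent. For $T\in\cT$,
\begin{align}\label{split}
 \varphi(T+M)-\varphi(G_0)=\psi(M)-\tfrac12|T+\Pi M-G_0|^2,\qquad
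 \psi(M)=\ip{G^\perp}M-\tfrac12|M|^2+\tfrac12|\Pi M|^2 .
\end{align}

\subsection{The upper bound}
For $M\in\mathcal S_r(Q)$, put
\begin{align*}
 \mathrm{gap}(Q,M)=\sum_a\sum_{j\le r_a}\bigl(\sigma_j(J_aQM)-2\sqrt{p_a}\bigr)^2 .
\end{align*}

\begin{lemma}\label{SF}
Fix $C'$. Let $Q$ be a deterministic block diagonal orthogonal projection of corank at most $s$, where $1\le s\le p$. Let $G'$ be $G$ or $G^\perp$. With probability at least $1-p^{-C's}$, all $M\in\mathcal S_r(Q)$ with $|M|\le C'\sqrt p$ satisfy
\begin{align*}
 \ip{G'}M-\tfrac12|M|^2\le2N-\tfrac12\mathrm{gap}(Q,M)-\tfrac12|(I-Q)M|^2+C\sqrt{ps\log p},
\end{align*}
where $C$ may depend on $C'$.
\end{lemma}
\begin{proof}
Write
\begin{align}\label{form}
 M=VBV^\top+VY+Y^\top V^\top+M_0 .
\end{align}
Here $V=(V_1,\dots,V_d)$, each $V_a$ has $\min(r_a,\rank J_aQ)$ orthonormal columns in the range of $J_aQ$, $B\succeq0$, $YQ=0$ and $M_0=(I-Q)M(I-Q)$. First fix $(B,Y,M_0)$ and let $V$ vary. For two frames $V,V'$ put $O=V^\top V'$. Then
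\begin{align*}
 2|(V-V')B|^2-|VBV^\top-V'BV'^\top|^2=2|B^{1/2}(I-O)B^{1/2}|^2\ge0 .
\end{align*}
So the increments of $\ip{G'}M$ have variance at most $4|(V-V')(B,Y)|^2$. This is the variance of the increments of $2\ip Z{V(B,Y)}$, where $Z$ is a standard Gaussian matrix. The rows of $(B,Y)$ belonging to block $a$ have the same singular values as $J_aQM$. The Sudakov--Fernique inequality and the singular value decomposition give
\begin{align*}
 \E\sup_V\ip{G'}M\le2\sum_a\sqrt{p_a}\sum_{j\le r_a}\sigma_j(J_aQM)=2N+\tfrac12|QM|^2-\tfrac12\mathrm{gap}(Q,M).
\end{align*}
By Gaussian concentration, the supremum exceeds its mean by $u$ with probability at most $e^{-cu^2/p}$. Since $M_0$ has bounded rank, the triples $(B,Y,M_0)$ have a $p^{-1}$-net of size $p^{Cs}$. Take a union bound over the net, and use that $|G|\le Cp$ with probability at least $1-e^{-p^2}$.
\end{proof}

The next lemma shows that near-maximizers of $\psi$ are far from Heywood cases.

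\begin{lemma}\label{loc}
W.h.p.\ the following holds for all $0\le t\le cp$ and all $M\in\mathcal N_r$ with $\psi(M)\ge2N-t$. With $Q=Q_{\mathcal I_0}$,
\begin{align*}
 \mathrm{gap}(Q,M)+|(I-Q)M|^2+|\Pi M|^2\le C(t+\sqrt p\log p).
\end{align*}
If $t=0$, then also $|\Pi M|^2\le C\log^3p$.
\end{lemma}
\begin{proof}
Put $\delta_i=(QMQ)_{ii}$ and $x_i=|e_i^\top QM|$, so that $0\le\delta_i\le x_i$. For $i\in\mathcal I_0$ we have $(PMP)_{ii}=\delta_i=0$. For the other $i$ we have $|(P-Q)e_i|\le C/p$, because $P-Q$ projects onto the span of the almost orthonormal vectors $Pe_j$, $j\in\mathcal I_0$. Hence $|\diag(PMP)-\delta|\le C$, and \eqref{gram} gives
\begin{align}\label{PiM}
 |\Pi M|\le|\delta|+C .
\end{align}
Let $\delta_{(s)}$ be the $s$-th largest $\delta_i$. Since $\sum_i\delta_i\le C\sqrt p$, we have $\delta_{(s)}\le C\sqrt p/s$. Let $\mathcal I_s$ consist of $\mathcal I_0$ and the indices of the $s$ largest $\delta_i$. By a union bound, Lemma \ref{SF} holds w.h.p.\ for all $Q_{\mathcal I}$ at once. It gives, for every $s\ge0$,
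\begin{align}\label{star}
 \mathrm{gap}(Q_{\mathcal I_s},M)+|(I-Q)M|^2+\sum_{i\in\mathcal I_s}x_i^2\le2t+|\delta|^2+C\sqrt{p(s+1)\log p}.
\end{align}

First take $s=\lfloor\sqrt p\rfloor$, so that $\sum_{i\notin\mathcal I_s}\delta_i^2\le C\sqrt p$. Since $\delta_i\le x_i$, the gap in \eqref{star} is at most $t_1=2t+Cp^{3/4}\sqrt{\log p}$. For small $c$, it follows that $\sigma_{r_a}(J_aQ_{\mathcal I_s}M)\ge\sqrt{p_a}$ whenever $r_a>0$. With $V$ as in \eqref{form}, we have $J_aQ_{\mathcal I_s}M=(Q_{\mathcal I_s}V_a)(V_a^\top M)$. Therefore $\sigma_{r_a}(V_a^\top M)\ge\sqrt{p_a}$ and $\sigma_{r_a}(Q_{\mathcal I_s}V_a)\ge c'$ for a constant $c'>0$. These two bounds give, respectively,
\begin{align*}
 |V^\top e_i|\le Cx_i/\sqrt p\quad\text{for all }i,\qquad |V^\top e_i|^2\le1-c'^2\quad\text{for }i\in\mathcal I_s .
\end{align*}
Also $\delta_i=e_i^\top QMVV^\top e_i\le x_i|V^\top e_i|$. Thus $\delta_i\le Cx_i^2/\sqrt p$ for all $i$, and $\delta_i^2\le(1-c'^2)x_i^2$ on $\mathcal I_s$. Now \eqref{star} yields $\sum_{\mathcal I_s}x_i^2\le Ct_1$, and so
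\begin{align*}
 |\delta|^2\le Ct_1^2/p+C\sqrt p\le C(t+\sqrt p\log p).
\end{align*}
The first claim follows from \eqref{PiM} and \eqref{star} with $s=0$. If $t=0$, then \eqref{star} gives $s\delta_{(s)}\le Cp^{-1/2}\sum_{\mathcal I_s}x_i^2\le C\sqrt s\log p$ for every $s\ge1$. Hence $|\delta|^2\le C\log^3p$.
\end{proof}

The error in Lemma \ref{SF} is much larger than $\tau$. To improve it we prove a version, with matrix coefficients, of the extremum principle of Brailovskaya and van Handel \cite{BvH}. Bounding each Wick pairing by a product of operator norms is in the spirit of Buchholz \cite{Bu}.

\begin{lemma}\label{kron}
Let $A_{ij}=A_{ji}^\top$, $1\le i,j\le p$, be deterministic $n_i\times n_j$ matrices with $n_i\le\rho$. Suppose $\|A_{ij}\|^2\le C_2/p$ and $\sum_jA_{ij}A_{ji}\preceq\sigma^2I$ for all $i$, where $1\le\sigma\le3$. Let $H=(G_{ij}A_{ij})_{i,j}$. For each $C'$ there is $C$ such that $\PP(\|H\|>2\sigma+C\tau/p)\le p^{-C'}$.
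\end{lemma}
\begin{proof}
Put $h=\lfloor\sigma^2p/C_2\rfloor$, so that $\|A_{ij}\|\le\sigma/\sqrt h$. By Wick's formula, $\E\tr H^{2m}$ is a sum over all ways of gluing the sides of a $2m$-gon in pairs, with either orientation. Fix a gluing with $v$ vertices, and let $u_0,u_1,\dots,u_{2m}=u_0$ be the vertices met along the boundary. Its contribution is
\begin{align*}
 \sum_i\tr\bigl(A_{i(u_{2m})i(u_{2m-1})}\cdots A_{i(u_1)i(u_0)}\bigr),
\end{align*}
where $i$ runs over all labelings of the vertices by $1,\dots,p$.

Fix the label of $u_0$. Say that step $t$ \emph{opens} if it is the first arrival at a vertex other than $u_0$. Say that it \emph{closes} if it is the last departure from such a vertex. No step does both, because the side glued to side $t$ joins the same two vertices. If that side comes earlier, $u_t$ has already been visited. If it comes later, $u_{t-1}$ will be visited again. So exactly $2(v-1)$ steps open or close.

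Let $\mathcal H_t$ be the direct sum of the spaces $\mathbb R^{n_{i(u_t)}}$ over all labelings of the vertices that have been opened but not closed by the end of step $t$. The sum over labels is the trace of a product of maps $\mathcal H_{t-1}\to\mathcal H_t$. An opening step acts as $x\mapsto(A_{ji}x)_j$ and a closing step as $(x_i)_i\mapsto\sum_iA_{ji}x_i$. Both have norm at most $\sigma$. Any other step multiplies each component by one $A_{ji}$ and has norm at most $\sigma/\sqrt h$. The contribution is therefore at most $\rho p\,\sigma^{2m}h^{v-1-m}$.

The sum of $h^v$ over all gluings is $\E\tr G_h^{2m}$, where $G_h$ is an $h\times h$ GOE matrix. Hence
\begin{align*}
 \E\tr H^{2m}\le\rho p\,(2\sigma)^{2m}\,\E\bigl\|G_h/(2\sqrt h)\bigr\|^{2m}.
\end{align*}
We have $\PP(\|G_h\|>2\sqrt h(1+x))\le Ce^{-chx^{3/2}}$, by \cite[Theorem 1]{LR} for $0<x\le1$ and by Gaussian concentration for $x>1$. For $m=\lfloor p^{2/3}(\log p)^{1/3}\rfloor$, the last expectation is thus at most $Cm\,e^{Cm^3/h^2}\le p^C$. Markov's inequality completes the proof.
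\end{proof}

\begin{lemma}\label{upper}
W.h.p.\ $\max_{\mathcal N_r}\psi\le2N+C\tau$. If $r=0$, then w.h.p.\ $\max_{\mathcal N_0}\psi\le C\log p$.
\end{lemma}
\begin{proof}
There are polynomially many projections $Q=Q_{\mathcal I_0}$, all of bounded corank. So w.h.p.\ $|(I-Q)G'(I-Q)|^2\le C\log p$ for all of them and for $G'\in\{G,G^\perp\}$. With \eqref{PiM}, this settles the case $r=0$.

Let $r\ne0$. Choose a maximizer $M$ as a measurable function of $G^\perp$. We may assume $\psi(M)\ge2N$. By independence, $\ip{G_0}M=O_p(|\Pi M|)$, so Lemma \ref{loc} gives $\psi(M)=\varphi(M)+O_p(\log^3p)$. Write $M$ as in \eqref{form} and put $\epsilon=p^{-1/4}\sqrt{\log p}$. Lemma \ref{loc} also gives
\begin{align*}
 |Y|^2\le Cp\epsilon^2,\qquad(B^2)_{aa}=4p_a(I+O(\epsilon)).
\end{align*}

We rescale $B$ as in operator scaling \cite{Gu}. On block diagonal matrices $z=\Diag(z_a)\succ0$, the function $\frac12\tr(BzBz)-4\sum_ap_a\log\det z_a$ is convex. Its gradient at $I$ is $O(p\epsilon)$, and its Hessian is at least $cp$ on $\|z-I\|\le1/2$. It therefore has a stationary point $z=I+O(\epsilon)$, at which $(BzB)_{aa}=4p_az_a^{-1}$. In particular $\tr(BzBz)=4N$, and
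\begin{align}\label{scale}
 4\sum_ap_a\tr z_a^{-1}=\ip{B^{1/2}zB^{1/2}}B\le2N+\tfrac12|B|^2 .
\end{align}

Fix an orthonormal basis made of bases of the ranges of the $J_aQ$ and a basis $(u_l)$ of the range of $I-Q$. In this basis $G$ is again GOE. Define
\begin{align*}
 w_a=\sqrt{p_a}\,V_az_a^{-1/2},\quad w_l=\tfrac12|z^{1/2}Yu_l|,\quad
 A_{ab}=\frac{z_a^{1/2}B_{ab}z_b^{1/2}}{\sqrt{p_ap_b}},\quad A_{al}=\frac{(z^{1/2}Yu_l)_a}{\sqrt{p_a}\,w_l},
\end{align*}
with $A_{la}=A_{al}^\top$, $A_{ll'}=0$ and $0/0=0$. Form $H$ as in Lemma \ref{kron}, using the coefficients with index $a$ for every basis vector in the range of $J_aQ$. Let $w$ be the vector formed by the rows of the $w_a$, in this basis, and the scalars $w_l$. Then
\begin{align*}
 \ip G{M-M_0}=w^\top Hw,\qquad\sum_bp_bA_{ab}A_{ba}=4I,\qquad\sum_ap_a|A_{al}|^2\le4 .
\end{align*}
So the coefficients satisfy the conditions of Lemma \ref{kron} with $\sigma^2=4+C/p$. They are random, but they range over a bounded set of bounded dimension. A union bound over a $p^{-3}$-net of the admissible coefficients, and over $Q$, gives $\|H\|\le4+C\tau/p$ w.h.p. By \eqref{scale},
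\begin{align*}
 4|w|^2\le2N+\tfrac12|B|^2+(1+C\epsilon)|Y|^2 .
\end{align*}
Finally, $\frac12|M|^2=\frac12|B|^2+|Y|^2+\frac12|M_0|^2$ and $\varphi(M_0)\le C\log p$. Hence $\varphi(M)\le2N+C\tau+Cp\epsilon^3$, and $p\epsilon^3=o(\tau)$.
\end{proof}

\subsection{The lower bound}
We use the following published results. Let $H$ be an $m\times m$ real symmetric matrix with independent centered Gaussian entries. Suppose its matrix of variances has row sums one, and that the entries of this matrix and of its square root lie in $[c/m,C/m]$. Let $\lambda$ be the largest eigenvalue of $H$, with unit eigenvector $u$. For large $m$:
\begin{enumerate}
\item[(R1)] $\sup_{x>0}|\PP(m^{2/3}(\lambda-2)<x)-F_1(x)|\le m^{-1/4}$, where $F_1$ is the Tracy--Widom distribution function \cite[Theorem 2.2]{SX}. Moreover, $\log(1-F_1(x))\sim-\frac23x^{3/2}$ as $x\to\infty$ \cite{RRV}.
\item[(R2)] For each deterministic symmetric $A$ with $\tr A=0$ and $\|A\|\le1$, we have $|u^\top Au|\le m^{-0.45}$ with probability at least $1-m^{-1}$ \cite[Theorem 2.3]{ADXY}.
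\end{enumerate}
The passage from small overlaps to small covariances in Step 3 below follows an idea of Chatterjee \cite{Ch}.

\begin{lemma}\label{lower}
Let $k$ be a pair extension. W.h.p.\ there is $M=PMP\in\cL_r$ with $|M|\le C\sqrt p$ and
\begin{align*}
 \varphi(M)-\ip{G_0}M\ge2N+c\tau .
\end{align*}
\end{lemma}
\begin{proof}
Number the two extended blocks $1$ and $2$. Put $m_a=\rank J_aP$, $m=m_1+m_2=N-O(1)$ and $\pi_a=m_a/m$. In Steps 1--3 we compress $G$ to the range of $(J_1+J_2)P$, in a basis adapted to the blocks. It is then an $m\times m$ GOE matrix.

Put $\chi_1=\sqrt{\pi_2/\pi_1}$ and $\chi_2=-\sqrt{\pi_1/\pi_2}$. For $0\le\theta\le1/2$, define
\begin{align*}
 A_{ab}=(1+\theta\chi_a\chi_b)^{1/2},\qquad B_{ab}=\sqrt{\pi_a\pi_b}\,A_{ab}.
\end{align*}
Then $B\succeq0$ and $\sum_b\pi_bA_{ab}^2=1$. For unit vectors $v_1,v_2$ in the two blocks, the matrix $M_\theta(v)=\sum_{a,b}B_{ab}v_av_b^\top$ lies in $\cL_r$ and satisfies $|M_\theta(v)|=1$. Set $\mathcal E_\theta=\max_v\ip G{M_\theta(v)}$.

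\emph{Step 1: one value of $\theta$.} Write $G=G'+G''$, where all entries of $G'$ have variance one and $G''$ is an independent diagonal Gaussian matrix. Let $H_{ij}=m^{-1/2}A_{ab}G'_{ij}$ for $i$ in block $a$ and $j$ in block $b$. Its matrix of variances has entries $(1+\theta\chi_a\chi_b)/m$, and the square root has entries $(1+\sqrt\theta\chi_a\chi_b)/m$. So (R1) and (R2) apply.

Let $v_a$ be the normalized part of $u$ in block $a$, and let $w=\sum_a\sqrt{\pi_a}v_a$. By (R2) and the Gaussian tail bound for $\|H\|$, outside an event of probability $O(m^{-1})$ we have $|w-u|\le Cm^{-0.45}$ and
\begin{align*}
 m^{-1/2}\ip{G'}{M_\theta(v)}=w^\top Hw=\lambda-(w-u)^\top(\lambda I-H)(w-u)\ge\lambda-Cm^{-0.9}.
\end{align*}
Given $G'$, we have $\ip{G''}{M_\theta(v)}\ge0$ with probability at least $1/2$. Take $x=c_1(\log m)^{2/3}$, with $c_1$ so small that $1-F_1(3x)\ge m^{-1/200}$. Then (R1) gives, uniformly in $\theta$,
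\begin{align}\label{one}
 \PP\bigl(\mathcal E_\theta\ge2\sqrt m+2xm^{-1/6}\bigr)\ge m^{-1/100}.
\end{align}

\emph{Step 2: two values of $\theta$.} Let $A',B'$ correspond to $\theta'\ne\theta$. For $0\le t\le1$, let $G^t=tG+\sqrt{1-t^2}\,\tilde G$, where $\tilde G$ is an independent copy of $G$. Fix $o\in[-1,1]^2$ and consider
\begin{align*}
 \mathcal Z(v,v')=\ip G{M_\theta(v)}+\ip{G^t}{M_{\theta'}(v')}\qquad\text{subject to}\quad v_a^\top v_a'=o_a .
\end{align*}
For two points of this set, let $X_a$ be the $2\times2$ matrix of inner products between their pairs of vectors in block $a$. The covariance of $\mathcal Z$ at these points is $2\xi(X)$, where
\begin{align*}
 \xi(X)=\sum_{a,b}\bigl\{B_{ab}^2X_a^{11}X_b^{11}+B_{ab}'^2X_a^{22}X_b^{22}+tB_{ab}B'_{ab}(X_a^{12}X_b^{12}+X_a^{21}X_b^{21})\bigr\}.
\end{align*}
By the Schur product theorem, $\xi$ is convex. Let $X^0$ be the value of $X$ when the two points coincide. The increments of $\mathcal Z$ have variance $4(\xi(X^0)-\xi(X))\le4\nabla\xi(X^0)\cdot(X^0-X)$. The right side is the variance of the increments of $\sum_a(g_a^\top v_a+g_a'^\top v_a')$, where the coordinate pairs of $(g_a,g_a')$ are independent centered Gaussian vectors with covariance
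\begin{align*}
 4\pi_a\begin{pmatrix}1&\tilde o_a\\ \tilde o_a&1\end{pmatrix},\qquad\tilde o_a=t\sum_b\pi_bA_{ab}A'_{ab}o_b .
\end{align*}
Apply the Sudakov--Fernique inequality and pass to the vectors $v_a\pm v_a'$. This gives
\begin{align*}
 \E\max\mathcal Z&\le2\sqrt m\sum_a\pi_a\Bigl\{\sqrt{(1+o_a)(1+\tilde o_a)}+\sqrt{(1-o_a)(1-\tilde o_a)}\Bigr\}\\
 &\le4\sqrt m-\tfrac14\sqrt m\sum_a\pi_a(o_a-\tilde o_a)^2 .
\end{align*}
Now $\sum_b\pi_bA_{ab}A'_{ab}=1-\frac12\sum_b\pi_b(A_{ab}-A'_{ab})^2\le1-c(\theta-\theta')^2$. Looking at the larger of $|o_1|$ and $|o_2|$, we get $|o-\tilde o|\ge c(\theta-\theta')^2|o|$. By Gaussian concentration and a polynomially fine net of values of $o$, with probability at least $1-m^{-1}$ all pairs $(v,v')$ satisfy
\begin{align}\label{two}
 \mathcal Z(v,v')\le4\sqrt m-c\sqrt m\,(\theta-\theta')^4\sum_a(v_a^\top v'_a)^2+C\sqrt{\log m}.
\end{align}

\emph{Step 3: many values of $\theta$.} Let $\gamma$ be the function that is $0$ below $2\sqrt m+xm^{-1/6}$, is $1$ above $2\sqrt m+2xm^{-1/6}$, and is linear in between. The Gaussian covariance identity for Lipschitz functions reads
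\begin{align*}
 \mathrm{Cov}\bigl(\gamma(\mathcal E_\theta),\gamma(\mathcal E_{\theta'})\bigr)=2\int_0^1\E\bigl[\gamma'(\mathcal E_\theta(G))\,\gamma'(\mathcal E_{\theta'}(G^t))\,\ip{M_\theta(v)}{M_{\theta'}(v')}\bigr]\mathrm dt,
\end{align*}
where $v$ and $v'$ are the maximizers for $G$ and $G^t$. When the integrand is nonzero, $\mathcal Z(v,v')\ge4\sqrt m$. The inner product is at most $\min\{1,\sum_a(v_a^\top v'_a)^2\}$. By \eqref{two}, the covariance is therefore at most $C(\theta-\theta')^{-4}m^{-1/6}\sqrt{\log m}$.

Take $\lfloor m^{1/50}\rfloor$ equally spaced values of $\theta$ in $[0,1/2]$. The covariances between distinct values are at most $Cm^{-1/12}$, and each mean is at least $m^{-1/100}$ by \eqref{one}. Chebyshev's inequality gives
\begin{align*}
 \PP\Bigl(\sum_\theta\gamma(\mathcal E_\theta)=0\Bigr)\le Cm^{1/100-1/50}+Cm^{1/50-1/12}\to0 .
\end{align*}
Choose $\theta$ with $\gamma(\mathcal E_\theta)>0$, let $v$ be the maximizer, and put $M=\mathcal E_\theta M_\theta(v)$. Then $\varphi(M)=\mathcal E_\theta^2/2\ge2N+c\tau$ and $|M|\le\sqrt2\|G\|$.

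\emph{Step 4: the term $\ip{G_0}M$.} Return to the $p\times p$ matrix $G$. Let $O$ be independent of $G$, act as independent Haar rotations on the ranges of $J_1P$ and $J_2P$, and fix their orthogonal complement. Then $O^\top GO$ is GOE, and $O^\top MO$ has the properties obtained in Step 3 relative to it. Since the lemma concerns only the law of $G$, it suffices to prove $\ip{\Pi(O^\top GO)}{O^\top MO}=O_p(1)$. By \eqref{gram}, this quantity equals $f(O)+O_p(1)$, where
\begin{align*}
 f(O)=\sum_i(z_i^\top Gz_i)(z_i^\top Mz_i),\qquad z_i=OPe_i,
\end{align*}
and $i$ runs over the two blocks. Condition on $G$. Each $z_i$ is uniform on a sphere of radius at most one in the range of $J_aP$, and $\|G\|$, $|M|$ and $\tr(J_aPG)$ are $O_p(\sqrt p)$. The moments of the uniform law on a sphere give
\begin{gather*}
 \E_O\bigl[(z_i^\top Gz_i)(z_i^\top Mz_i)\bigr]=O_p(p^{-1}),\qquad\E_O(z_i^\top Mz_i)^2=O_p(p^{-1}),\\
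 \E_O|Mz_i|^4+\E_O(z_i^\top Gz_i)^4=O_p(1),
\end{gather*}
uniformly in $i$. Hence $\E_Of=O_p(1)$ and
\begin{align*}
 \E_O|\nabla f|^2\le C\sum_i\E_O\bigl[\|G\|^2(z_i^\top Mz_i)^2+|Mz_i|^2(z_i^\top Gz_i)^2\bigr]=O_p(p).
\end{align*}
The Poincar\'e inequality $\mathrm{Var}_Of\le Cp^{-1}\E_O|\nabla f|^2$ on $SO(m_1)\times SO(m_2)$ \cite{Me} now gives $f(O)=O_p(1)$.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Part (iii) follows from Lemma \ref{geom}\,(c), since $\ell_{k^0}\ge\ell(0)=0$. Let $k\ge k^0$, allowing $k=k^0$. We have $|G_0|^2=2q_{k^0}+o_p(p)$. By \eqref{gram}, $\Pi_1G=P\Diag(x)P$ with $\max_i|x_i|=O_p(\sqrt{\log p})$. Hence
\begin{align}\label{G0}
 |\ip{G_0}A|\le O_p(\sqrt{\log p})\tr A\qquad\text{uniformly in }A=PAP\succeq0 .
\end{align}

Let $M'$ be the sum over $a$ of the parts of $J_aPGPJ_a$ belonging to its $r_a$ largest eigenvalues. These eigenvalues are $2\sqrt{p_a}(1+o_p(1))$, so $\varphi(M')=2N+o_p(p)$. Apply Lemma \ref{geom}\,(a) to $G_0+M'$ and use \eqref{expand} and \eqref{G0}. This gives
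\begin{align}\label{first}
 \ell_k-\ell(G_0)\ge2N-o_p(p).
\end{align}
Now let $K\in\mathcal P_k$ satisfy $\ell(K)\ge\ell_k-2$, and write $K=T+M+\Delta$ as in Lemma \ref{geom}\,(b). By \eqref{expand} and \eqref{split},
\begin{align}\label{main}
 \ell_k-\ell(G_0)=\psi(M)-\tfrac12|T+\Pi M-G_0|^2+\frac{\Xi(T+M)-\Xi(G_0)}{\sqrt n}+O_p(1)+o_p(\omega).
\end{align}
By \eqref{dual}, the fraction is $O_p(\omega)=o_p(p)$. Comparing with \eqref{first} and Lemma \ref{upper}, we find $\psi(M)=2N+o_p(p)$ and $|T+\Pi M-G_0|=o_p(\sqrt p)$. By Lemma \ref{loc}, the matrix $\bar M=Q_{\mathcal I_0}MQ_{\mathcal I_0}\in\cL_r$ satisfies
\begin{align}\label{shape}
 |T+M-G_0-\bar M|=o_p(\sqrt p),\qquad|\bar M|^2=4N+o_p(p),\qquad\varphi(\bar M)=2N+o_p(p).
\end{align}
Using \eqref{dual} once more,
\begin{align*}
 \Xi(T+M)-\Xi(G_0)=\ip{R_n}{\bar M}-\tfrac13\tr\bar M^3-\tr(G_0^2\bar M)-\tr(G_0\bar M^2)+o_p(p^{3/2}).
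\end{align*}
Here $\tr(G_0^2\bar M)\ge0$, and $\tr(G_0\bar M^2)=o_p(p^{3/2})$ by \eqref{G0}. With Lemma \ref{couple}\,(b), \eqref{main} becomes
\begin{align}\label{final}
 \ell_k-\ell(G_0)\le\max_{\mathcal N_r}\psi-\frac{\tr\bar M^3}{12\sqrt n}+O_p(1)+o_p(\omega).
\end{align}

For $r=0$, combine \eqref{final} with Lemmas \ref{upper} and \ref{geom}\,(a) to obtain
\begin{align}\label{null}
 \ell_{k^0}=\ell(G_0)+O_p(\log p)+o_p(\omega).
\end{align}
For $r\ne0$, \eqref{shape} gives $\tr\bar M^3\ge r_+^{-1/2}|\bar M|^3\ge cp^{3/2}$ w.h.p. Part (i) now follows from \eqref{first}, \eqref{final}, \eqref{null} and Lemma \ref{upper}.

For (ii), take $M$ from Lemma \ref{lower} and apply Lemma \ref{geom}\,(a) to $G_0+M$. We have
\begin{align*}
 \varphi(G_0+M)-\varphi(G_0)=\varphi(M)-\ip{G_0}M\ge2N+c\tau .
\end{align*}
Since $M\succeq0$, Lemma \ref{couple}\,(a) gives $\Xi(G_0+M)-\Xi(G_0)\ge-Cp^{3/2}$ w.h.p. Now use \eqref{expand} and \eqref{null}.
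\end{proof}

\begin{proof}[\textbf{Proofs of Theorems \ref{T2} and \ref{T4}}]
By Theorem \ref{T1}\,(iii), w.h.p.\ neither criterion selects a model with $k\not\ge k^0$. We have $(\omega/\tau)^2=p^{7/3}(\log p)^{-4/3}/n$. If this ratio is above a large constant, Theorem \ref{T1}\,(i) makes \eqref{diff} positive w.h.p.\ for every $k\ge k^0$ other than $k^0$. If it is below a small constant, Theorem \ref{T1}\,(ii) makes \eqref{diff} negative w.h.p.\ for a pair extension. This proves Theorem \ref{T2}. Whatever the ratio, \eqref{diff} is at least $-C\tau$ w.h.p.\ for $k\ge k^0$, which proves Theorem \ref{T4}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Let $K\in\mathcal P_k$ correspond to $\hat\Sigma_k$. By Lemma \ref{couple}\,(a), \eqref{shape} and \eqref{G0},
\begin{align*}
 \mathrm{KL}(k)&=-\tfrac12\bigl\{\sqrt n\ip K{\E S}+n\log\det(I-K/\sqrt n)\bigr\}=\tfrac14|K|^2+o_p(p)\\
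 &=\tfrac14\bigl(|G_0|^2+|\bar M|^2\bigr)+o_p(p)=\tfrac12q_{k^0}+N+o_p(p).
\end{align*}
In the situation of Theorem \ref{T2}\,(ii), w.h.p.\ $\hat k_n\ge k^0$ and $\hat k_n\neq k^0$. Then $N_{\hat k_n}\ge p/C_0$, while $p\le q_{k^0}\le Cp$.
\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{couple}}
\emph{The drift.} Put $\mathbf A=\Sigma_0^{-1/2}(\Lambda_0,I)$. Since $\mathbf A\mathbf S\mathbf S^\top\mathbf A^\top=I$, we have $\|\mathbf A\|\le C$. Moreover $nS=(Z+\beta)(Z+\beta)^\top$, where the $p\times n$ matrices $Z$ and $\beta$ have columns
\begin{align*}
 Z_i=\sqrt n\,\mathbf A\mathbf S\,\Delta_iW\sim N(0,I),\qquad\beta_i=\sqrt n\int_{(i-1)/n}^{i/n}\mathbf Ab(y_t)\,\mathrm dt .
\end{align*}
Divide the increments into $m=\lfloor\log p\rfloor$ consecutive groups of almost equal size. Let $\mathcal G$ be generated by the values of $W$ at the endpoints of the groups. Let $\bar y$ be the piecewise constant Euler scheme on these endpoints; it is adapted and $\mathcal G$-measurable. By [A] and Gronwall's inequality,
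\begin{align*}
 \E|b(y_t)|^2\le Cp,\qquad\E|y_t-y_s|^2\le Cp|t-s|,\qquad\E|y_t-\bar y_t|^2\le Cp/m .
\end{align*}
Put $\beta_i^\circ=n^{-1/2}\mathbf Ab(y_{(i-1)/n})$ and $\bar\beta_i=n^{-1/2}\mathbf Ab(\bar y_{(i-1)/n})$. Then
\begin{align*}
 \E|\beta-\beta^\circ|^2\le Cp/n,\qquad\E|\beta^\circ-\bar\beta|^2\le Cp/m,\qquad\E|\bar\beta|^2\le Cp .
\end{align*}
For a matrix $\alpha$ with predictable columns, $\E|Z\alpha^\top|^2=p\,\E|\alpha|^2$. Apply this to $\beta^\circ-\bar\beta$ and $\bar\beta$, and use $\E\|Z\|^2\le Cn$ for $\beta-\beta^\circ$. We obtain
\begin{align*}
 \E|nS-ZZ^\top|\le Cp,\qquad|nS-(Z+\bar\beta)(Z+\bar\beta)^\top|=o_p(p).
\end{align*}
The first bound proves the last claim of (a).

Let $O$ be the projection of $\mathbb R^n$ onto the vectors that are constant on each group. Since $\bar\beta=\bar\beta O$,
\begin{align*}
 (Z+\bar\beta)(Z+\bar\beta)^\top=Z(I-O)Z^\top+\bar R,\qquad\bar R=(ZO+\bar\beta)(ZO+\bar\beta)^\top .
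\end{align*}
The first term is a standard Wishart matrix $\mathbf W_{n-m}$ independent of $\mathcal G$. The matrix $\bar R\succeq0$ is $\mathcal G$-measurable, has rank at most $m$, and satisfies $\|\bar R\|_*=O_p(p)$.

\emph{The coupling.} For $\nu=n-m$, Bartlett's decomposition is $\mathbf W_\nu=(\mathsf L+\mathsf D_\nu)(\mathsf L+\mathsf D_\nu)^\top$. Here $\mathsf L$ is strictly lower triangular with standard Gaussian entries, $\mathsf D_\nu$ is diagonal with $(\mathsf D_\nu)_{ii}^2\sim\chi^2_{\nu-i+1}$, and all entries are independent. Write $(\mathsf D_\nu)_{ii}$ as the quantile transform of a standard Gaussian variable $g_i$. The same $\mathsf L$ and $g$ then define a Wishart matrix $\mathbf W_\nu$ for every integer $\nu\ge p$. Set
\begin{align*}
 G=\mathsf L+\mathsf L^\top+\sqrt2\Diag(g),\qquad R=\mathsf L\mathsf L^\top-\Diag(0,1,\dots,p-1).
\end{align*}
Then $G$ is GOE and independent of $\mathcal G$, and $\|R\|_*\le Cp$ w.h.p.

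Under the quantile coupling, $\chi^2_\mu-\mu-\sqrt{2\mu}\,g_i$ is bounded in $L^2$, uniformly in $\mu$. Indeed, if $w$ is a $\mu$-dimensional Wiener process, then $|w_1|^2-\mu=2\int_0^1|w_t|\,\mathrm dw'_t$ for a scalar Wiener process $w'$. Replacing $|w_t|$ by $\sqrt{\mu t}$ costs $O(1)$ in $L^2$, and the quantile coupling is optimal in $L^2$. Also $\|\mathsf D_\nu-\sqrt\nu I\|\le p/\sqrt\nu+O_p(\sqrt{\log p})$. Expanding the product, we get w.h.p.
\begin{align}\label{bart}
 \|\mathbf W_\nu-\nu I-\sqrt\nu\,G-R\|_*\le Cp^{3/2}\nu^{-1/2}+O_p(\sqrt{p\log p}).
\end{align}
With $\nu=n-m$ this gives $\|R_n-R-\bar R\|_*=o_p(p)$, and (a) follows.

\emph{A Wishart inequality.} Fix a small $\epsilon>0$ and let $\nu=\lceil p/\epsilon^2\rceil$. We claim that, uniformly in $K\in\cL_r$ with $\|K\|\le1$,
\begin{align}\label{wish}
 \ip{\mathbf W_\nu}K\le2N+\nu\tr\bigl(K(I-K/2)^{-1}\bigr)+o_p(p).
\end{align}

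We use \cite[Theorem 2.10]{BBvH}. Let $X=A_0+\sum_ig_iA_i$ be a symmetric Gaussian matrix of size $h$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with free standard semicircular $s_i$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within distance $C\{\sqrt{v\sigma}(\log h)^{3/4}+vt\}$ of the spectrum of $X_{\rm free}$.

Take $H=\sum_ig_iA_i$ and $X=H-I-\E H^2$. As in Lehner \cite{Le}, write $s_i=l_i+l_i^*$ with creation operators $l_i$, and put $l=\sum_iA_i\otimes l_i$. Then $X_{\rm free}=-(1-l)^*(1-l)\preceq0$. Consequently, if $h=O(p)$, $\sigma=O(1)$ and $v=O(p^{-1/2})$, then
\begin{align}\label{free}
 H\preceq(1+o_p(1))I+\E H^2 .
\end{align}

Represent $\mathbf W_\nu$ in law as $ZZ^\top$, where $Z$ is now a $p\times\nu$ standard Gaussian matrix with row blocks $Z_a$. Write $K=VK_0V^\top$, where $V=\Diag(V_a)$ and $V_a\in\mathbb R^{p_a\times r_a}$ has orthonormal columns. Put $F=K_0^{1/2}(I-K_0/2)^{-1/2}$, with row blocks $F_a$. Let $H$ be the matrix of the quadratic form
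\begin{align*}
 (w,Y)\mapsto2\sum_a(2p_a)^{-1/2}\tr(w_a^\top Z_aYF_a^\top),\qquad w_a\in\mathbb R^{p_a\times r_a},\quad Y\in\mathbb R^{\nu\times r_+}.
\end{align*}
The quadratic form of $\E H^2$ is $\sum_a\nu|w_aF_a|^2/(2p_a)+|YF|^2/2$, so $\sigma=O(1)$. Distinct entries of $Z$ occupy disjoint sets of entries of $H$, each of bounded size, so $v=O(p^{-1/2})$. Thus \eqref{free} holds. It holds uniformly in $F$, by a finite net in this bounded set of fixed dimension. Take $w_a=\sqrt{2p_a}\,V_a$ and note that $I+F^2/2=(I-K_0/2)^{-1}$. We get
\begin{align*}
 2\ip{Z^\top VF}Y-\tr\bigl(Y(I-K_0/2)^{-1}Y^\top\bigr)\le2N+\nu|F|^2+o_p(1)(p+|Y|^2).
\end{align*}
For $Y=Z^\top VF(I-K_0/2)$ the left side equals $\ip{ZZ^\top}K$, and $|Y|^2=O_p(p)$. This proves \eqref{wish}.

\emph{Proof of (b).} The hypothesis implies $|M|\le C\sqrt p$ w.h.p. Insert $K=M/\sqrt\nu$ in \eqref{wish}, expand the right side, and use \eqref{bart}. The result is
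\begin{align*}
 \varphi(M)+\frac{\ip RM}{\sqrt\nu}\le2N+\frac{\tr M^3}{4\sqrt\nu}+\frac{Cp^2}\nu+o_p(p).
\end{align*}
Hence $\ip RM\le\frac14\tr M^3+C\epsilon p^{3/2}+o_p(p^{3/2})$, where $\epsilon$ is arbitrary.

It remains to show that $\ip{\bar R}M=o_p(p^{3/2})$. Let $I-Q$ project onto the sum of the ranges of the $J_a\bar R$. Then $Q$ is block diagonal, has corank at most $dm$, and is independent of $G$. Lemma \ref{SF}, applied conditionally on $\mathcal G$, gives $|(I-Q)M|=o_p(\sqrt p)$. Therefore $|\ip{\bar R}M|\le C\|\bar R\|\,|(I-Q)M|=o_p(p^{3/2})$.\qed

\subsection{Proof of Lemma \ref{geom}}
In this proof the matrices $K$, $T$, $M$ and $\Delta$ are divided by $\sqrt n$, and $\kappa=\sqrt{p/n}$. An error of bounded rank is then negligible if its norm is $O(\kappa/p+\kappa^2/\sqrt p)$.

\emph{Proof of (a).} Write $T=PEP+F\Theta U^\top+U\Theta F^\top+UAU^\top$. By \eqref{gram}, $|E|+|A|=O(\kappa)$ and $|F|=O(\kappa/\sqrt p)$. Put
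\begin{align*}
 F'=F-PEU,\qquad B=I-\Theta^{-2}-U^\top EU+\Theta^{-1}A\Theta^{-1},\qquad L=(U+F')B(U+F')^\top .
\end{align*}
Then $F'=O(\kappa/\sqrt p)$, $B-I=O(1/p+\kappa/\sqrt p)$ and $L\in\cL_{k^0}$. Direct multiplication gives
\begin{align*}
 \Sigma_0^{1/2}(E+L-L_0)\Sigma_0^{1/2}-T=F'BF'^\top+F'(B-I)\Theta U^\top+U\Theta(B-I)F'^\top,
\end{align*}
which is negligible. Finally, $L+M\in\cL_{k^0+r}$ and $\Sigma_0^{1/2}M\Sigma_0^{1/2}=M$. The constraint $K\prec I$ holds because $\kappa\to0$.

\emph{Proof of (b) and (c).} Let $K=\Sigma_0^{1/2}(E+L-L_0)\Sigma_0^{1/2}$ be a point of the model at which $\ell\ge-C'p$, for a fixed $C'$. This $K$ is diagonal plus bounded rank, and $\|S-I\|_*\le C\kappa$ w.h.p.\ by Lemma \ref{couple}\,(a). We have $-x-\log(1-x)\ge c\min(x^2,|x|)$ for $x<1$. So \eqref{dual} gives
\begin{align*}
 c\min(|K|^2,|K|)\le C\kappa|K|+C'\kappa^2,
\end{align*}
and hence $|K|=O(\kappa)$.

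Let $\mathcal I_0$ index the $s_0$ largest entries of $E$ in modulus. Write $E=E_0+E_1$, where $E_0$ is the part on $\mathcal I_0$. Since $\Sigma_0\succeq I$, we have $|E+L-L_0|\le|K|$, and so $|E_1|\le|K|$ by the fact preceding \eqref{dual}. The matrix
\begin{align*}
 X=E_0+L-L_0=\Sigma_0^{-1/2}K\Sigma_0^{-1/2}-E_1
\end{align*}
satisfies $|X|=O(\kappa)$ and $|XU|=O(\kappa/\sqrt p)$. Put $Q=Q_{\mathcal I_0}$, and let $\tilde U$ be $U$ with the rows in $\mathcal I_0$ set to zero. Then $|U-\tilde U|=O(p^{-1/2})$ and $\tilde U^\top U=I+O(1/p)$. Also $QL=QX$ and $\tilde U^\top L=\tilde U^\top(L_0+X)$. Hence
\begin{align}\label{est}
 |QLU|+|QL\tilde U|=O(\kappa/\sqrt p),\qquad|\tilde U^\top L-U^\top|=O(1/p+\kappa/\sqrt p).
\end{align}
Let $U_a$ and $\tilde U_a$ consist of the columns belonging to block $a$. By \eqref{est}, $\tilde U_a^\top LU_a=I+o(1)$, so $k_a\ge\rank J_aL\ge k_a^0$. Since $C'$ was arbitrary, this proves (c).

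For (b), take $C'=1$ and define
\begin{align*}
 F_a=J_aQLU_a(\tilde U_a^\top LU_a)^{-1},\qquad F=(F_1,\dots,F_d),\qquad\tilde Q=Q-F\tilde U^\top .
\end{align*}
Then $|F|=O(\kappa/\sqrt p)$. The rows of $J_a\tilde QL$ lie in the row space of $J_aL$ and annihilate $U_a$. Multiplication by $U_a$ has rank $k_a^0$ on that row space. Therefore $\rank J_a\tilde QL\le r_a$. Put
\begin{align*}
 T=PE_1P+(F+PE_1U)\Theta U^\top+U\Theta(F+PE_1U)^\top\in\cT,
\end{align*}
and define the symmetric matrix $M$ by
\begin{gather*}
 QMQ=\tilde QL\tilde Q^\top,\qquad QM(I-Q)=\tilde QL\Sigma_0^{1/2}(I-Q),\\
 (I-Q)M(I-Q)=(I-Q)(K-T)(I-Q).
\end{gather*}
Then $M\in\mathcal S_r(Q)$. The remainder $\Delta=K-T-M$ has $(I-Q)\Delta(I-Q)=0$ and
\begin{align*}
 Q\Delta Q=QLQ-\tilde QL\tilde Q^\top,\qquad Q\Delta(I-Q)=F(\tilde U^\top L-U^\top)\Sigma_0^{1/2}(I-Q).
\end{align*}
By \eqref{est}, these blocks are $O(\kappa^2/p)$ and $O(\kappa/p+\kappa^2/\sqrt p)$. So $\Delta$ is negligible, and $|T|+|M|=O(\kappa)$.

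Finally, move from $M$ to $T$ the orthogonal projection of $M$ onto $\cT_2\oplus\mathrm{span}\{Pe_ie_i^\top P:i\in\mathcal I_0\}$. This does not increase $|M|$ and does not change $QMQ$. It replaces $J_aQM$ by $J_aQM(I-U\Omega_aU^\top)$, where $\Omega_a$ projects onto the span of the rows of $\Theta$ belonging to block $a$. The rank conditions are therefore preserved, and $\sqrt nM\in\mathcal N_r$.\qed

\end{document}
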